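# Spline jump detection with exact minimax power under an unknown derivative bound

Claude

*Autonomous unpublished manuscript*

We test for jumps in a regression function with a given number $p\ge1$ of derivatives. The sample is i.i.d., the design density and noise level are positive and Lipschitz, and the errors have $2+\eta$ moments. A statistic built from weighted differences of a constant spline estimator is asymptotically standard normal at every $p$ times continuously differentiable function. For well-separated jumps on a trend whose $p$th derivative is bounded by an unknown $L$, it detects jumps above an explicit boundary of order $(\log n/n)^{p/(2p+1)}$, and we bound its limiting worst-case power at that boundary. With Gaussian errors, no test of the same level has larger limiting worst-case power, even one that knows $L$. Suitable tuning keeps the sharp constant with a level that is uniform over derivative bounds up to $(\log n)^\gamma$, for any $\gamma<p$. For $\gamma>p$ this is impossible.

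**Keywords:** adaptation; constant spline; detection boundary; jump points; minimax power; optimal recovery; sample splitting

**AMS Subject Classification:** 62G08; 62G10; 62G20; 62C20

## 1. Introduction

A jump in a regression curve marks a change of regime, and a smooth fit that passes over it can be badly misleading. A test for jumps should keep its level at every smooth curve and still find jumps as small as the data permit. We study this problem for i.i.d. observations $\{(X_i,Y_i)\}_{i=1}^n$ from the model
$$Y=m(X)+\sigma(X)\varepsilon,\qquad X\in[0,1].\tag{1}$$

Kernel procedures go back to Müller (1992) and Wu and Chu (1993); see Qiu (2005) for an overview. Ma and Yang (2011) proposed the maximal differences of constant and linear spline estimators. Their Theorem 2.1 gives Gumbel limits when $m$ has $p=1$ or $2$ continuous derivatives, and they left the behaviour under the alternative open. Yang and Song (2014) carried the spline approach over to time series. Related tests appear in Wu and Zhao (2007) and Porter and Yu (2015), while Wu and Zhou (2024) scan a filter over many scales under non-stationary dependence. To our knowledge, none of these papers identifies the smallest detectable jump together with its constant.

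The closest optimality result is that of Bibinger, Jirak, and Vetter (2017). For jumps in a volatility function of Hölder exponent $\beta\le1$, they obtained the rate $(\log n/n)^{\beta/(2\beta+1)}$. Their bounds differ by a constant factor, and their test uses the Hölder radius. Sharp constants have been attained without knowing the radius for simple or qualitative null hypotheses (Dümbgen and Spokoiny 2001; Brutsche and Riepl 2026). Here the null hypothesis is itself a smoothness class. For inference at a known point, such a class rules out adaptation to the radius (Low 1997; Armstrong and Kolesár 2018).

We show that adaptation is free when the location is unknown. Our spline statistic has asymptotic level $\alpha$ under the null hypothesis of Ma and Yang (2011), for every $p$ and under weaker conditions on the design and errors. Against separated jumps, it attains the limiting minimax power of the Gaussian model for every derivative bound at once. The reason is that a jump large enough to be found among polynomially many locations is more than large enough to be verified at one of them. Verification can therefore use a vanishing fraction of the sample, at a scale where the smooth trend is negligible.

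Several ingredients are borrowed. The filter comes from optimal recovery, as in Donoho (1994) and Lepski and Tsybakov (2000), and compact support of such extremal functions is known in related problems (Leonov 1999). Selecting and testing on different subsamples follows Cox (1975) and Wasserman and Roeder (2009). The truncated likelihood ratio in our lower bound, and the form $\alpha+(1-\alpha)\Phi(\cdot)$ of the limit, are familiar from sparse Gaussian problems (Ingster and Suslina 2003).

Section 2 defines the statistic and states the theorems, and Section 3 discusses computation. Section 4 evaluates the constants and makes a comparison with the maximal difference test. The proofs occupy two Appendices.

## 2. Main results

Fix an integer $p\ge1$ and a level $\alpha\in(0,1)$, and write
$$q=\frac1{2p+1},\qquad r=\frac p{2p+1},\qquad \ell=\log n,\qquad H(x)=I(x\ge0).$$
Let $\Phi$ be the standard normal distribution function and $z_{\alpha/2}=\Phi^{-1}(1-\alpha/2)$. We work under the following conditions.

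(A1) $m(x)=m_0(x)+\sum_{i=1}^kc_iH(x-\tau_i)$, where $k\ge0$, $0=\tau_0<\tau_1<\dots<\tau_{k+1}=1$ and $m_0^{(p-1)}$ is Lipschitz.

(A2) The tuning constants satisfy $a>0$, $b\ge0$ and $a+b<2r$.

(A3) The density $f$ of $X$ and the function $\sigma$ are positive and Lipschitz on $[0,1]$.

(A4) $E(\varepsilon|X)=0$, $E(\varepsilon^2|X)=1$ and $\sup_xE(|\varepsilon|^{2+\eta}|X=x)<\infty$ for some $\eta>0$.

Ma and Yang (2011) take $p\le2$, $f\equiv1$, $\sigma$ constant and $\eta>1$. Below, $f$, $\sigma$ and the law of $(X,\varepsilon)$ are fixed, while $m$ may vary with $n$. Put $v=\sigma^2/f$.

Let $\mathcal W$ be the set of functions $g$ on $\mathbb R$ for which $g^{(p-1)}$ is Lipschitz with constant 1. Define
$$g_*=\operatorname*{argmin}_{g\in\mathcal W}\|H-g\|_{L^2(\mathbb R)},\qquad \psi=H-g_*,\qquad \kappa=\|\psi\|_{L^2(\mathbb R)},\qquad \Psi(y)=\int_y^\infty\psi.\tag{2}$$
By Lemma A1, $\psi$ is well defined, integrates to zero and vanishes outside an interval $[-R,R]$.

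Take $N+1=\lceil n^{1/2}\rceil$ and knots $t_j=j/(N+1)$. Let $J_j=[t_j,t_{j+1})$ for $0\le j\le N$, with $J_N$ closed. Clip the responses at $K_n=n^r\ell^{-2}$:
$$\tilde Y_i=\max\{-K_n,\min(Y_i,K_n)\}.$$
Divide the observations into three consecutive subsamples of sizes $n_1=n-2n_2$ and $n_2=n_3=\lfloor n\ell^{-a}\rfloor$. Let $n_{s,j}$ count the design points of subsample $s$ in $J_j$. The constant spline estimator $\hat m_s$ equals, on $J_j$, the average of the corresponding $\tilde Y_i$, or zero if $n_{s,j}=0$. For $Rh\le t\le1-Rh$, define
$$D_s(t,h)=\sum_{j=1}^N\Psi\Big(\frac{t_j-t}h\Big)\{\hat m_s(t_j)-\hat m_s(t_{j-1})\}=\int\psi(y)\hat m_s(t+hy)\,dy.\tag{3}$$
Equivalently, $D_s(t,h)=\sum_i\omega_i\tilde Y_i$, summed over subsample $s$, where
$$\omega_i=n_{s,j}^{-1}\int_{J_j}h^{-1}\psi\Big(\frac{x-t}h\Big)dx\quad\text{for }X_i\in J_j.\tag{4}$$

Let $\mathcal G(h)$ be the set of multiples of $h/\ell$ in $[Rh,1-Rh]$, and put
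$$\mathcal B=\{jn^{-q}/\ell:\ j\in\mathbb N,\ \ell\le j\le\ell^2\},\qquad w=n^{-q}\ell^{-b}.$$
Partition $[0,1]$ into $\lceil\ell\rceil$ blocks of equal length. For large $n$ the statistic is obtained in three steps, with ties resolved by taking the smallest point.

*Step 1.* For each $h\in\mathcal B$ and each block $I$, let $\hat t_{h,I}$ maximise $|D_1(t,h)|$ over $\mathcal G(h)\cap I$.

*Step 2.* Let $\mathcal C$ consist of the points of $\mathcal G(w)$ that lie within $(R+2)h$ of $\hat t_{h,I}$ for some pair $(h,I)$. Let $\hat\tau$ maximise $|D_2(t,w)|$ over $\mathcal C$.

*Step 3.* With $\omega_i$ the weights of $D_3(t,w)$, set
$$\hat S^2(t)=\sum_i\omega_i^2\{\tilde Y_i-\hat m_3(X_i)\}^2,\qquad Z_n=\frac{D_3(\hat\tau,w)}{\hat S(\hat\tau)},\tag{5}$$
where $Z_n=0$ if the denominator vanishes. Reject when $|Z_n|>z_{\alpha/2}$.

We next describe the hypotheses. Let $\mathcal F_n(L)$ be the set of functions $g$ on $[0,1]$ such that $g^{(p-1)}$ is Lipschitz with constant $L$ and $\|g\|_\infty+\|g'\|_\infty\le\ell^{2p}$. Define
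$$\rho_n(t;L,u)=(2L)^q\Big\{\frac{u^2v(t)}{\kappa^2n}\Big\}^r,\qquad u_n=\Big(\frac{2\log n}{2p+1}\Big)^{1/2}.\tag{6}$$
Let $\mathcal A_n(L,u)$ be the set of functions $m$ as in (A1) such that

- $m_0\in\mathcal F_n(L)$ and $\|m\|_\infty\le\ell^{2p}$;
- $\tau_{i+1}-\tau_i\ge n^{-1/(2p+2)}$ for $0\le i\le k$;
- $|c_i|\ge\rho_n(\tau_i;L,u)$ for at least one $i$.

The number of jumps may diverge. The bounds $\ell^{2p}$ and the spacing condition hold eventually for any fixed function satisfying (A1).

**Theorem 2.1** *Suppose that (A1)–(A4) hold, and put $\gamma=\{a+(2p+1)b\}/2$.*

*(i) If $\Lambda_n=o(\ell^\gamma)$, then for every $y\in\mathbb R$,*
$$\sup_{m\in\mathcal F_n(\Lambda_n)}|P_m(Z_n\le y)-\Phi(y)|\to0.$$
*In particular, $P_m(|Z_n|>z_{\alpha/2})\to\alpha$ for every $m\in C^{(p)}[0,1]$.*

*(ii) If $a>1/2$, then for every $L>0$ and $\zeta\in\mathbb R$,*
$$\liminf_{n\to\infty}\ \inf_{m\in\mathcal A_n(L,u_n+\zeta)}P_m(|Z_n|>z_{\alpha/2})\ge\alpha+(1-\alpha)\Phi(\zeta).$$

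*(iii) For every $L>0$ and $\delta>0$,*
$$\inf_{m\in\mathcal A_n(L,(1+\delta)u_n)}P_m(|Z_n|>z_{\alpha/2})\to1.$$

**Theorem 2.2** *Suppose that (A3) holds and that $\varepsilon\sim N(0,1)$ is independent of $X$. Let $\varphi_n$ be any tests, possibly randomised and possibly depending on $f$, $\sigma$ and all the constants below.*

*(i) If $L>0$ and $\limsup_n\sup_{m\in\mathcal F_n(L)}E_m\varphi_n\le\alpha$, then for every $\zeta\in\mathbb R$,*
$$\limsup_{n\to\infty}\ \inf_{m\in\mathcal A_n(L,u_n+\zeta)}E_m\varphi_n\le\alpha+(1-\alpha)\Phi(\zeta).$$
*With $(1-\delta)u_n$ in place of $u_n+\zeta$, where $0<\delta<1$, the bound is $\alpha$. Both bounds remain true if the alternatives have a single jump in a prescribed open subinterval of $[0,1]$.*

*(ii) If $\Lambda_n/\ell^p\to\infty$ and $\limsup_n\sup_{m\in\mathcal F_n(\Lambda_n)}E_m\varphi_n\le\alpha$, then $\limsup_nE_{m_n}\varphi_n\le\alpha$ for $m_n=c_nH(\cdot-1/2)$ whenever $c_n=O\{(\ell/n)^r\}$.*

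Thus, for Gaussian errors, $\rho_n(t;L,u_n)$ is the exact detection boundary and $\alpha+(1-\alpha)\Phi(\zeta)$ is the exact limiting minimax power. The statistic $Z_n$ with $a>1/2$ attains both without using $L$, $f$ or $\sigma$. The optimality claim is restricted to Gaussian errors, whereas Theorem 2.1 needs only (A4).

As $a\downarrow0$ and $b\uparrow2r$, the exponent $\gamma$ approaches $p$. Theorems 2.1(i), 2.1(iii) and 2.2(ii) therefore show that $p$ is the critical exponent for combining the sharp constant with uniform validity. The finer statement in Theorem 2.1(ii) is available for $\gamma$ arbitrarily close to $p/2$. We do not determine whether it extends to the range from $p/2$ to $p$.

## 3. Implementation

Since $2r\ge2/3$, the choice $a=3/5$, $b=0$ satisfies all the conditions of Theorem 2.1 for every $p$. It gives $w=n^{-1/(2p+1)}$ and $\gamma=3/10$. The asymptotic p-value is $2\{1-\Phi(|Z_n|)\}$.

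The filter depends only on $p$. Once the bin averages are available, Steps 1 and 2 need $n^{1/2}$ times a power of $\log n$ operations and evaluations of $\Psi$, so the total cost is $O(n)$.

The point $\hat\tau$ also estimates a jump location. The proof of Theorem 2.1(iii) shows that, under the alternatives there, $\hat\tau$ is within $(R+1)w$ of a true jump point with probability tending to one.

Several remainders in the proofs decay only as powers of $\log n$, and we make no claim about accuracy in small samples.

## 4. Examples

### 4.1. *The constants for $p=1$ and $p=2$*

By Lemma A1, $\psi$ is odd, so $\psi(0+)=1/2$. For $p=1$ this forces $|\psi(y)|\ge(1/2-|y|)_+$, and equality is attainable. Hence $\psi(y)=\operatorname{sgn}(y)(1/2-|y|)_+$, $\kappa^2=1/12$ and
$$\rho_n(t;L,u_n)=\Big\{\frac{16L\sigma^2(t)\log n}{f(t)\,n}\Big\}^{1/3}.$$

For $p=2$, odd reflection reduces (2) to minimising $\int_0^\infty\phi^2$ subject to $\phi(0)=1/2$ and $|\phi''|\le1$. Gao (2018) solved this problem with $\phi(0)=1$. The solution is piecewise quadratic and the minimum is approximately $0.26672$. Rescaling gives $\kappa^2\approx2^{-3/2}\times0.26672\approx0.0943$ and
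$$\rho_n(t;L,u_n)\approx2.05\,L^{1/5}\Big\{\frac{\sigma^2(t)\log n}{f(t)\,n}\Big\}^{2/5}.$$

### 4.2. *Comparison with the maximal difference test*

Ma and Yang (2011) use least squares splines with $N_0$ equally spaced interior knots. Their statistic $T_{pn}$ is the largest absolute standardised first difference of the constant spline at the knots when $p=1$, and the corresponding second difference of the linear spline when $p=2$. The standardising factors are deterministic and of exact order $(N_0/n)^{1/2}$.

They assume that $f\equiv1$, $\sigma$ is constant, (A4) holds with $\eta>1$, $N_0/(n^q\ell)\to\infty$ and $N_0=o(n^{q+\vartheta})$ for all $\vartheta>0$. Their Theorem 2.1 states that $P_m\{T_{pn}>t_n(\alpha)\}\to\alpha$ for every $m\in C^{(p)}[0,1]$ and $\alpha\in(0,1)$. Here, with $N'=N_0-2p+2$,
$$t_n(\alpha)=(2\log N')^{1/2}-\frac{\log\{-\frac12\log(1-\alpha)\}+\frac12(\log\log N'+\log4\pi)}{(2\log N')^{1/2}}.$$

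**Proposition 4.1** *Under these assumptions, let $m_n=c_nH(\cdot-\tau)$ with $\tau\in(0,1)$ and $c_n=o\{(N_0\log N_0/n)^{1/2}\}$. Then $P_{m_n}\{T_{pn}>t_n(\alpha)\}\to\alpha$ for $p=1,2$.*

The proposition covers $c_n=n^{-r}\log n$. So the maximal difference test has only trivial power against jumps that exceed those detected by $Z_n$ by a factor of order $(\log n)^{(p+1)/(2p+1)}$.

## Appendix 1

### A.1. *Preliminaries*

The letters $C$ and $\vartheta$ stand for positive constants that may change from line to line, and $n$ is large throughout.

**Lemma A1** *The minimiser in (2) exists and is unique, and $\kappa>0$. The function $\psi$ is odd away from zero, has compact support and is Lipschitz on each half-line. It is orthogonal to polynomials of degree less than $p$. With $B=\int\psi g_*$,*
$$\sup_{g\in\mathcal W}\Big|\int\psi g\Big|=B,\qquad\Psi(0)=B+\kappa^2.\tag{A.1}$$

*Proof* Fix a smooth function $\chi$ equal to 1 on $(-\infty,0]$ and to 0 on $[1,\infty)$. Let $P$ be a polynomial of degree less than $p$ with coefficients bounded by $K$, and let $A\ge1$. On $[0,\infty)$, the function $P(y)\chi(y/A)$ has the same derivatives as $P$ at zero and vanishes for $y\ge A$. By Leibniz's rule its $p$th derivative is bounded by $CK/A$, which is at most 1 for $A=\max(1,CK)$. We call this function the cut-off of $P$.

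The set $\{H-g:g\in\mathcal W\}\cap L^2(\mathbb R)$ is convex, and it is non-empty because $1-\chi(\cdot/A)\in\mathcal W$ for large $A$. It is closed because the distributional bound $|g^{(p)}|\le1$ survives local $L^2$ limits. It therefore has a unique element $\psi$ of least norm. Continuity of $g_*$ gives $\kappa>0$. Uniqueness gives $g_*(y)=1-g_*(-y)$, so $\psi$ is odd.

For $t>0$ put
$$F(t)=\int_t^\infty\psi^2,\qquad\lambda=\lambda(t)=\max_{0\le j<p}|\psi^{(j)}(t)|^{1/(p-j)}.$$
If $\lambda=0$, replacing $\psi$ by zero on $[t,\infty)$ is admissible, so $F(t)=0$. Otherwise $\phi(y)=\lambda^{-p}\psi(t+\lambda y)$ satisfies $|\phi^{(p)}|\le1$ and $\max_{j<p}|\phi^{(j)}(0)|=1$. Such functions form a compact subset of $C^{(p-1)}[0,1]$ that excludes zero, so $\int_0^1\phi^2\ge C_1>0$. Replacing $\phi$ by the cut-off of its Taylor polynomial is admissible, so minimality gives $\int_0^\infty\phi^2\le C_2$. Both constants depend only on $p$. Consequently,
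$$F(t+\lambda)\le(1-C_1/C_2)F(t),\qquad\lambda\le\{F(t)/C_1\}^q.$$
Iterate $t\mapsto t+\lambda(t)$ from $t=1$. Then $F$ decreases geometrically and the steps are summable, so $F$ vanishes at a finite point. This proves compact support, and the Lipschitz property follows.

Given $g\in\mathcal W$, use cut-offs to continue its restriction to $[-R,R]$ to a function $\tilde g\in\mathcal W$ that equals $H$ outside a bounded set. The projection inequality $\int\psi(\tilde g-g_*)\le0$ gives $\int\psi g\le B$. Applying this to $-g$, and to arbitrary multiples of polynomials of degree less than $p$, yields the first identity in (A.1) and the orthogonality. Finally, $\Psi(0)-B=\int\psi(H-g_*)=\kappa^2$. ■

Let $\mathbf X=(X_1,\dots,X_n)$, and let $\mathcal E_n$ be the event that
$$|n_{s,j}/\{n_sP(X\in J_j)\}-1|\le n^{-1/8}\quad\text{for all }s,j.$$
The expected counts exceed $n^{1/2}/(C\ell)$, so $P(\mathcal E_n)\to1$ by Chernoff's bound. In the rest of this appendix we condition on $\mathbf X$ and assume that $\mathcal E_n$ holds. All bounds are uniform over such designs and over the indicated $m$, $t$ and $h$. Write
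$$\mu_s(t,h)=E\{D_s(t,h)|\mathbf X\},\qquad\xi_s=D_s-\mu_s,\qquad V_s^2=\operatorname{var}(D_s|\mathbf X),$$
and $d(t,h)=\int\psi(y)m(t+hy)\,dy$.

**Lemma A2** *Let $m\in\mathcal F_n(L)\cup\mathcal A_n(L,u)$, $w\le h\le\ell n^{-q}$ and $Rh\le t\le1-Rh$. At most one jump point lies within $(R+1)h$ of $t$. Denote its location and size by $\tau(t)$ and $c(t)$, with $c(t)=0$ if there is none. Then, with constants independent of $L$ and $u$,*
$$\big|d(t,h)-c(t)\Psi\big(\{\tau(t)-t\}/h\big)\big|\le BLh^p,\tag{A.2}$$
$$|\mu_s(t,h)-d(t,h)|\le n^{-\vartheta}\{n^{-r}+|c(t)|\},\tag{A.3}$$
$$V_s^2(t,h)=\frac{\kappa^2v(t)}{n_sh}\{1+O(n^{-\vartheta})\},\tag{A.4}$$
$$P(|\xi_s|>yV_s|\mathbf X)\le Ce^{-y^2/2}\quad\text{for }0\le y\le2\ell^{1/2},\tag{A.5}$$
$$\sup_y|P(\xi_s\le yV_s|\mathbf X)-\Phi(y)|\to0.\tag{A.6}$$

*Proof* The first assertion holds because $h=o(n^{-1/(2p+2)})$. The function $m_0(t+hy)/(Lh^p)$, $|y|\le R$, extends to a member of $\mathcal W$, and $\int\psi=0$. Hence (A.2) follows from (A.1).

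We have $E(|Y|^{2+\eta}|X)\le C\ell^{2p(2+\eta)}$. Bounding the first two conditional moments of $Y-\tilde Y$ by this quantity times $K_n^{-1-\eta}$ and $K_n^{-\eta}$ gives
$$|E(\tilde Y|X)-m(X)|\le n^{-r-\vartheta},\qquad\operatorname{var}(\tilde Y|X)=\sigma^2(X)+O(n^{-\vartheta}).\tag{A.7}$$
On a bin without a jump, $m$ varies by at most $\ell^{2p}n^{-1/2}\le n^{-r-\vartheta}$, since $r<1/2$. A bin with a jump adds at most $C|c(t)|n^{-1/2}/h$ to $|\mu_s-d|$, and $n^{-1/2}/h\le\ell n^{-1/6}$. This proves (A.3).

Put $\psi_h(x)=h^{-1}\psi\{(x-t)/h\}$, and let $\Pi$ be the $L^2[0,1]$ projection onto constant splines. On the bins that meet the support of $\psi_h$, we have $n_{s,j}=n_sf(t)(N+1)^{-1}\{1+O(n^{-\vartheta})\}$. By (4) and (A.7),
$$V_s^2=v(t)n_s^{-1}\|\Pi\psi_h\|_2^2\{1+O(n^{-\vartheta})\}.$$
Now $\|\psi_h\|_2^2=\kappa^2/h$. Since $\psi$ is Lipschitz apart from one jump, $\|\psi_h-\Pi\psi_h\|_2^2\le Cn^{-1/2}h^{-2}$. This proves (A.4).

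Finally, $\xi_s=\sum_i\omega_ie_i$, where the $e_i=\tilde Y_i-E(\tilde Y_i|X_i)$ are conditionally independent and centred. We have $|\omega_i|\le C/(n_sh)$ and $n_sh\ge n^{2r}/(C\ell)$, because $a+b<1$. Hence
$$\max_i|\omega_ie_i|/V_s\le CK_n(n_sh)^{-1/2}\le C\ell^{-3/2}.\tag{A.8}$$
Bernstein's inequality bounds the probability in (A.5) by $2\exp(-y^2/2+C\ell^{-3/2}y^3)$, which gives (A.5). The Berry–Esseen inequality and (A.8) give (A.6). ■

**Lemma A3** *For $m$ as in Lemma A2, $t\in\mathcal G(w)$ and each fixed $y$,*
$$P\{D_3(t,w)/\hat S(t)\le y\,|\,\mathbf X\}=\Phi\{y-\mu_3(t,w)/V_3(t,w)\}+o(1).$$

*Proof* By (A.6) it suffices to show that $\hat S/V_3\to1$ in conditional probability. For $X_i\in J_j$, write
$$\tilde Y_i-\hat m_3(X_i)=e_i-\bar e_j+\theta_i,$$
where $\bar e_j$ is the bin average of the $e_i$, and $\theta_i$ is $E(\tilde Y_i|X_i)$ minus its bin average.

The sum $\sum\omega_i^2e_i^2$ has mean $V_3^2$ and, by (A.8), variance at most $C\ell^{-3}V_3^4$. By (A.7), $\sum\omega_i^2\le CV_3^2$. Hence the mean of $\sum\omega_i^2\bar e_j^2$ is at most $CV_3^2/\min_jn_{3,j}=o(V_3^2)$.

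Among the bins with non-zero weights, $\theta_i=o(1)$ except in at most one bin, which contains a jump. That bin contributes at most
$$C\ell^{4p}n_3n^{-1/2}(n_3w)^{-2}=o(V_3^2)$$
to $\sum\omega_i^2\theta_i^2$. Minkowski's inequality completes the proof. ■

Given $\mathbf X$, the point $\hat\tau$ is independent of the responses in subsample 3. Put $U_n=\mu_3(\hat\tau,w)/V_3(\hat\tau,w)$. Lemma A3 then gives, for fixed $y$,
$$P(Z_n\le y|\mathbf X)=E\{\Phi(y-U_n)|\mathbf X\}+o(1).\tag{A.9}$$

### A.2. *Proof of Theorem 2.1(i)*

By (A.4), $V_2(t,w)$ and $V_3(t,w)$ are of exact order $n^{-r}\ell^{(a+b)/2}$. For $m\in\mathcal F_n(\Lambda_n)$, (A.2) and (A.3) give
$$|\mu_3(t,w)|\le B\Lambda_nn^{-r}\ell^{-pb}+n^{-r-\vartheta}.$$
Therefore $|U_n|\le C\Lambda_n\ell^{-\gamma}+o(1)\to0$, and the claim follows from (A.9). A fixed $m\in C^{(p)}[0,1]$ belongs to $\mathcal F_n(\|m^{(p)}\|_\infty+1)$ for large $n$, and $\gamma>0$. ■

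### A.3. *Proof of Theorem 2.1(ii) and (iii)*

Fix $L$, and let $u=u_n+\zeta_n$ with $|\zeta_n|\le u_n/2$. For $m\in\mathcal A_n(L,u)$, choose a jump maximising $|c_i|/\rho_n(\tau_i;L,u)$. Call its location and size $\tau$ and $c$, and put $\rho=\rho_n(\tau;L,u)$. Changing the sign of $Y$ if necessary, we have $c\ge\rho$. Since $v$ is bounded above and away from zero, $|c_i|\le Cc$ for all $i$. Note that $\rho$ is of exact order $(\ell/n)^r$.

**Lemma A4** *There is a constant $\epsilon_0>0$ with the following property. Let $\mathcal S$ be the event that some $\hat t_{h,I}$ is within $(R+1)h$ of a jump whose absolute size exceeds $\epsilon_0c$. Then*
$$P(\mathcal S|\mathbf X)\ge\Phi(\zeta_n-\delta_n)-o(1),\qquad\delta_n=C(\ell^{1/2-a}+\ell^{-1/4}).$$

*Proof* Put $h_*=\{\rho/(2L)\}^{1/p}$. By (6),
$$n\rho^2h_*\kappa^2=u^2v(\tau),\tag{A.10}$$
and $h_*$ is of exact order $(\ell/n)^q$. Hence there is an $h\in\mathcal B$ with $|h/h_*-1|\le1/\ell$. Let $t^*\in\mathcal G(h)$ be nearest to $\tau$, and let $I$ be its block. Define
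$$\nu=\kappa\{v(\tau)/(n_1h)\}^{1/2},\qquad\beta=BLh^p.$$
Then
$$2\beta=B\rho\{1+O(1/\ell)\},\qquad\rho\kappa^2=\nu u\{1+O(\ell^{-a})\}.\tag{A.11}$$
By (A3) and (A.4), $V_1(t,h)=\nu\{1+O(1/\ell)\}$ for $t\in\mathcal G(h)\cap I$. So (A.5) and (A.6) hold at these points with $\nu$ in place of $V_1$, the former for $y\le u_n+1$. Also $n^{-r-\vartheta}=o(\nu/\ell)$. We compare $|D_1|$ with
$$\Theta=\beta+\nu(u_n+2\ell^{-1/4})+\tfrac12\Psi(0)(c-\rho).$$

First consider the points $t\in\mathcal G(h)\cap I$ with $c(t)=0$. There are at most $C\ell n^q$ of them, and $e^{-u_n^2/2}=n^{-q}$. By (A.5), the probability that $|\xi_1|>\nu(u_n+\ell^{-1/4})$ at one of them is at most $C\ell\exp(-u_n\ell^{-1/4})\to0$. Outside this event, (A.2) and (A.3) give $|D_1|<\Theta$ at all these points.

Next consider the points with $0<|c(t)|\le\epsilon_0c$. By the spacing condition there are at most $C\ell n^{1/(2p+2)}$ of them. Fix $\theta\in(0,1)$ with $\theta^2>(2p+1)/(2p+2)$. By (A.5), with probability tending to one, $|\xi_1|\le\theta u_n\nu$ at all of them. Then
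$$|D_1|\le\beta+n^{-r-\vartheta}+(\|\Psi\|_\infty+1)\epsilon_0\{\rho+(c-\rho)\}+\theta u_n\nu.$$
Since $\rho\le Cu_n\nu$, this is less than $\Theta$ for a sufficiently small constant $\epsilon_0$.

At $t^*$ we have $|\tau-t^*|/h\le1/\ell$, and $\Psi$ is Lipschitz. By (A.1)–(A.3) and (A.11),
$$\begin{aligned}\mu_1(t^*,h)&\ge c\{\Psi(0)-C/\ell\}-\beta-n^{-r-\vartheta}\\&\ge\beta+\rho\kappa^2+\tfrac12\Psi(0)(c-\rho)-C\rho/\ell\\&\ge\Theta+\nu(\zeta_n-\delta_n).\end{aligned}$$
By (A.6), $D_1(t^*,h)>\Theta$ with probability at least $\Phi(\zeta_n-\delta_n)-o(1)$. When this occurs together with the two preceding bounds, the maximiser satisfies $|c(\hat t_{h,I})|>\epsilon_0c$. ■

*Proof of Theorem 2.1(ii) and (iii)* There are $O(\ell^3)$ pairs $(h,I)$, and each contributes $O(\ell h/w)=O(\ell^3)$ points to $\mathcal C$. Thus $|\mathcal C|\le C\ell^6$. Given $\mathbf X$, the set $\mathcal C$ is independent of the responses in subsample 2. By (A.5), with probability tending to one,
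$$\max_{t\in\mathcal C}|\xi_2(t,w)|\le Cn^{-r}\ell^{(a+b)/2}\log\ell=o(\rho),\tag{A.12}$$
where the last step uses $a+b<2r$.

Suppose that $\mathcal S$ and (A.12) both hold. Then $\mathcal C$ contains a point $t'$ within $w/\ell$ of a jump of absolute size greater than $\epsilon_0c$. Since $w^p\le n^{-r}=o(\rho)$, (A.2) and (A.3) give $|\mu_2(t',w)|\ge\epsilon_0\Psi(0)c\{1-o(1)\}$. By (A.12) and the definition of $\hat\tau$, a bound of the same form holds for $|\mu_2(\hat\tau,w)|$. In view of (A.2) and (A.3), this forces a jump point to lie within $(R+1)w$ of $\hat\tau$.

Next, (A.3) and $|c_i|\le Cc$ imply $|\mu_3(\hat\tau,w)-\mu_2(\hat\tau,w)|=o(c)$. Therefore
$$|U_n|\ge C^{-1}\ell^{\,r-(a+b)/2}\to\infty$$
on an event of conditional probability at least $\Phi(\zeta_n-\delta_n)-o(1)$.

The function $\pi(y)=\Phi(y-z_{\alpha/2})+\Phi(-y-z_{\alpha/2})$ is at least $\alpha$ everywhere and tends to 1 as $|y|\to\infty$. By (A.9) and $P(\mathcal E_n)\to1$, uniformly over $\mathcal A_n(L,u)$,
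$$P_m(|Z_n|>z_{\alpha/2})\ge\alpha+(1-\alpha)\Phi(\zeta_n-\delta_n)-o(1).$$
If $a>1/2$, then $\delta_n\to0$, and $\zeta_n=\zeta$ gives (ii). For any $a>0$ we have $\delta_n=o(u_n)$, so $\zeta_n=\delta u_n$ gives (iii) for $\delta\le1/2$. Larger values of $\delta$ give smaller classes. ■

## Appendix 2

### B.1. *Proof of Theorem 2.2(i)*

Let $I$ be an interval of length $1/\ell$ centred at a fixed point of the prescribed subinterval. Put
$$u=u_n+\zeta,\qquad\rho=\max_{t\in I}\rho_n(t;L,u),\qquad h=\{\rho/(2L)\}^{1/p}.$$
Place $M=\lfloor(2Rh\ell)^{-1}\rfloor$ disjoint open intervals of length $2Rh$ in $I$, with centres $s_1,\dots,s_M$. Then $\log M\ge q\ell-C\log\ell$. Define
$$g_0(x)=\frac\rho2\sum_{j=1}^Mg_*\Big(\frac{x-s_j}h\Big),\qquad g_j(x)=g_0(x)+\rho\,\psi\Big(\frac{x-s_j}h\Big).$$
The derivatives of the summands in $g_0$ are supported on different intervals. Hence $|g_0^{(p)}|\le\rho/(2h^p)=L$ and $\|g_0\|_\infty+\|g_0'\|_\infty\le C\rho/h\le C$, so $g_0\in\mathcal F_n(L)$. The function $g_j-\rho H(\cdot-s_j)$ is the same sum with the sign of its $j$th term reversed, so it obeys the same bounds. Thus $g_j\in\mathcal A_n(L,u)$, with a single jump at $s_j$.

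Write $P_j$ and $E_j$ for probability and expectation under $g_j$. Given $\mathbf X$, the likelihood ratio of $P_j$ to $P_0$ is
$$Q_j=\exp(\lambda_jG_j-\lambda_j^2/2),\qquad\lambda_j^2=\rho^2\sum_{i=1}^n\frac{\psi^2\{(X_i-s_j)/h\}}{\sigma^2(X_i)}.$$
Under $P_0$ the $G_j$ are conditionally independent standard normal variables, because the intervals are disjoint. Under $P_j$, $G_j$ is conditionally $N(\lambda_j,1)$.

As in (A.10), the Lipschitz property of $v$ gives $E\lambda_j^2=u^2\{1+O(1/\ell)\}$. Also $\operatorname{var}(\lambda_j^2)\le C\rho^2\ell$, and $M\rho^2\ell\le Ch^{2p-1}\ell\to0$. By Chebyshev's inequality,
$$\max_j|\lambda_j-u|\le C\ell^{-1/2}$$
on a set of designs with probability tending to one. We condition on a design in this set.

Put $y=u_n-\ell^{-1/4}$ and $W=M^{-1}\sum_jQ_jI(G_j\le y)$. Then
$$P_j(G_j>y|\mathbf X)=\Phi(\lambda_j-y)\to\Phi(\zeta)$$
uniformly in $j$, and so $E_0(W|\mathbf X)\to1-\Phi(\zeta)$. On $\{G_j\le y\}$ we have $Q_j\le e^{y^2/2}$. Hence
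$$\operatorname{var}_0(W|\mathbf X)\le M^{-1}e^{y^2/2}\le\exp(C\log\ell-u_n\ell^{-1/4})\to0.$$
It follows that
$$\begin{aligned}\frac1M\sum_{j=1}^ME_j(\varphi_n|\mathbf X)&\le\frac1M\sum_{j=1}^MP_j(G_j>y|\mathbf X)+E_0(\varphi_nW|\mathbf X)\\&=\Phi(\zeta)+\{1-\Phi(\zeta)\}E_0(\varphi_n|\mathbf X)+o(1).\end{aligned}$$
The design has the same law under every $P_j$. Integrating and using $\limsup_nE_0\varphi_n\le\alpha$ proves the first bound.

For each fixed $\zeta$, the class $\mathcal A_n(L,(1-\delta)u_n)$ eventually contains $\mathcal A_n(L,u_n+\zeta)$. Letting $\zeta\to-\infty$ proves the second bound. ■

### B.2. *Proof of Theorem 2.2(ii)*

We may assume $c_n\ne0$. Put
$$\Lambda=\min(\Lambda_n,\ell^{p+1/2}),\qquad h=(|c_n|/\Lambda)^{1/p},\qquad g(x)=c_ng_*\{(x-1/2)/h\}.$$
Then $|g^{(p)}|\le\Lambda$ and $\|g\|_\infty+\|g'\|_\infty\le C\ell^{3/2}$, so $g\in\mathcal F_n(\Lambda_n)$. Since $m_n-g=c_n\psi\{(\cdot-1/2)/h\}$, the Kullback–Leibler divergence between the two laws of the sample is at most
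$$Cnc_n^2h=Cn|c_n|^{2+1/p}\Lambda^{-1/p}\le C\ell\Lambda^{-1/p}\to0.$$
By Pinsker's inequality, $E_{m_n}\varphi_n-E_g\varphi_n\to0$. ■

### B.3. *Proof of Proposition 4.1*

By linearity, the signed standardised differences under $m_n$ are $G_j+\Delta_j$. Here $G_j$ is the value under $m=0$, and $\Delta_j$ is computed from the noiseless responses $m_n(X_i)$.

Let $\Gamma$ be $N_0+1$ times the empirical Gram matrix of the B-splines, normalised to have maximum 1. Its entries converge uniformly in probability, by Bernstein's inequality. For $p=1$ it is diagonal, with limiting entries 1. For $p=2$ it is tridiagonal, with limiting diagonal entries $2/3$ ($1/3$ at the two ends) and off-diagonal entries $1/6$. Hence, with probability tending to one, $\Gamma$ is uniformly diagonally dominant, and $\Gamma^{-1}$ has bounded operator norm for both the absolute-sum norm and the Euclidean norm. On this event $E(G_j^2|\mathbf X)\le C$.

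The step $H(\cdot-\tau)$ is the sum of two functions. The first is a spline whose coefficients are 0 up to some index and 1 afterwards, and the fit reproduces it. The second is bounded by 1 and vanishes outside one knot interval, so its fitted coefficients have bounded absolute sum. The coefficients are the values of the spline at the knots. Therefore
$$\sum_j|\Delta_j|\le C|c_n|(n/N_0)^{1/2}=o\{(\log N_0)^{1/2}\}.$$

Fix $\delta>0$. The set $\mathcal J=\{j:|\Delta_j|>\delta(\log N_0)^{-1/2}\}$ has $o(\log N_0)$ elements. By Chebyshev's inequality,
$$\max_{j\in\mathcal J}(|G_j|+|\Delta_j|)=o_P\{(\log N_0)^{1/2}\}.$$
These indices are therefore below $t_n(\alpha)/2$ with probability tending to one, under both $m=0$ and $m_n$. At every other index the perturbation is at most $\delta(\log N_0)^{-1/2}$.

The theorem of Ma and Yang (2011), applied to $m=0$ at all levels, says that $(2\log N')^{1/2}\{\max_j|G_j|-t_n(\alpha)\}$ has a continuous limiting distribution with mass $\alpha$ on $(0,\infty)$. Letting $n\to\infty$ and then $\delta\to0$ completes the proof. ■
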